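# The Exact Threshold for Almost Everywhere Convergence of a Parallel Scheme for Equilibrium Problems and Markov-Dominated $k$-Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

We ask when the strong convergence of Wen's anchored parallel scheme in an $L^2$ space can be improved to almost everywhere convergence. We assume that the equilibrium resolvent is pointwise nonexpansive, that the strict pseudocontractions are dominated by Markov operators, and that the weights have positive limits. Let $\Lambda$ be the upper limit of the $\chi^2$-distance of the weights from their limit, suitably scaled and divided by the anchor parameter $\beta_n$, and let $\kappa=\limsup|1/\beta_{n+1}-1/\beta_n|$. For data in $L^p$, $2\le p<\infty$, the iterates converge almost everywhere if $\Lambda/(2(p-1))+\kappa/p<1$. For two or more mappings and every pair of bounds on or beyond this line, we construct a linear example whose iterates converge in norm but are unbounded at almost every point. For bounded data it suffices that $\Lambda$ and $\kappa$ be finite, and this is also sharp.

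## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for $F:K\times K\to\mathbb R$ asks for a point $x\in K$ with $F(x,y)\ge0$ for all $y\in K$. Its solution set is written $\mathrm{EP}(F)$. A mapping $T:K\to H$ is a $k$-strict pseudocontraction, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in K.$$
Equivalently, $kI+(1-k)T$ is nonexpansive. The fixed point set of $T$ is written $F(T)$.

In 2007, López Acedo and Xu [1] proved weak convergence of a parallel algorithm for such mappings $T_1,\dots,T_N$. Their variable weights are bounded away from zero and satisfy
$$\sum_n\Big(\sum_i|\eta_i^{(n+1)}-\eta_i^{(n)}|\Big)^{1/2}<\infty. \tag{1.1}$$
Sipoş [2] later removed the square root. In 2011, Wen [3] added an equilibrium step and an anchor $u$ of Halpern type [4]:
$$\begin{gathered}
F(u_n,y)+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in K,\\
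y_n=\alpha_nu_n+(1-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
x_{n+1}=\beta_nu+\gamma_nx_n+(1-\beta_n-\gamma_n)y_n.
\end{gathered}\tag{1.2}$$
Here $r>0$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and each $\eta^{(n)}$ is a positive probability vector. Wen's theorem asserts strong convergence to $q=P_{\mathcal F}u$, where $\mathcal F=\bigcap_iF(T_i)\cap\mathrm{EP}(F)\ne\emptyset$. We use the following control conditions.

- (C1) $k\le\alpha_n$ and $\alpha_n\to\alpha<1$.
- (C2) $\beta_n\to0$ and $\sum\beta_n=\infty$.
- (C3) $0<\liminf\gamma_n\le\limsup\gamma_n<1$ and $\beta_n+\gamma_n<1$.
- (C4) $\eta_i^{(n)}\to\eta_i>0$ for every $i$.

In place of (C4), [3] requires only $\eta^{(n+1)}-\eta^{(n)}\to0$, which is not enough. Indeed, take $H=K=\mathbb R$, $F=0$, $T_1=I$, $T_2=0$ and $\eta_2^{(n)}=\beta_n^2$. Then $x_n\to u$, although $\mathcal F=\{0\}$.

Suppose now that $H$ is an $L^2$ space, as in problems whose unknown depends on a random scenario. It is then natural to ask for convergence in almost every scenario. For one Markov operator and $\beta_n=1/(n+2)$, Halpern's iterates starting at $u$ are ergodic averages, and the Hopf–Dunford–Schwartz theorem applies [5]. Wittmann [6] extended this to a class of order-preserving, positively homogeneous operators, whereas Krengel [7] showed that Cesàro means of nonlinear iterates can fail to converge pointwise. Even for one transformation, the shape of the average matters. Cesàro means of order $a\in(0,1)$ converge almost everywhere on $L^p$ if $ap>1$ (Irmisch [8]), but need not do so if $ap=1$ (Déniel [9]). Moving averages can diverge for bounded functions (Bellow, Jones and Rosenblatt [10]). These results concern one fixed operator.

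The purpose of this paper is to find how much the parameters of (1.2), and especially its weights, may vary before pointwise convergence is lost. Put
$$\lambda_n=\frac{(1-\beta_n-\gamma_n)(1-\alpha_n)}{(1-\beta_n)(1-k)},\qquad \chi_n^2=\sum_{i=1}^N\frac{(\eta_i^{(n)}-\eta_i)^2}{\eta_i},$$
$$\Lambda=\limsup_{n\to\infty}\frac{\lambda_n\chi_n^2}{\beta_n},\qquad \kappa=\limsup_{n\to\infty}\Big|\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big|.$$
Under the pointwise hypotheses (D1) and (D2) below, we prove almost everywhere convergence for data in $L^p$, $2\le p<\infty$, provided that
$$\frac{\Lambda}{2(p-1)}+\frac{\kappa}{p}<1. \tag{1.3}$$
For arbitrary data in $H$, this reads $\Lambda+\kappa<2$.

Our main result, Theorem 3.2, shows that for $N\ge2$ no pair of bounds on $(\Lambda,\kappa)$ outside the region (1.3) suffices. This includes the boundary, and it holds even for linear isometries and weights satisfying (1.1). We know of no earlier threshold of this kind for variable weights.

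Several ideas have antecedents. The exponent $1/(2(p-1))$ comes from a change of measure, and is the one in Wang's dimension-free Harnack inequality [11]. The term $\kappa/p$ reflects the Cesàro singularity of [8, 9], and our bounded examples use the mechanism of [10]. Choosing a drift from the starting point, before the noise is known, is reminiscent of Costa's coding problem [12]. The passage from a failed weak-type inequality to divergence follows the Borel–Cantelli pattern of [13].

## 2. Preliminaries

Let $(\Omega,\mu)$ be a probability space, let $E$ be a separable real Hilbert space with norm $|\cdot|$ and inner product $x\cdot y$, and let $H=L^2(\Omega;E)$. Inequalities between functions hold almost everywhere (a.e.).

A *Markov operator* is a positive linear operator $M$ on $L^1(\Omega)$ with $M1\le1$ and $\int Mf\le\int f$ for $f\ge0$. It contracts every $L^p$ and satisfies Jensen's inequality $(Mf)^s\le M(f^s)$ for $f\ge0$ and $s\ge1$.

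The bifunction is subject to the usual conditions, for all $x,y,z\in K$.

- (A1) $F(x,x)=0$.
- (A2) $F(x,y)+F(y,x)\le0$.
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We use four known results.

**Lemma 2.1** (see [14]). *Under (A1)–(A4), for each $x\in H$ there is a unique $Jx\in K$ such that $F(Jx,y)+r^{-1}\langle y-Jx,Jx-x\rangle\ge0$ for all $y\in K$. The mapping $J$ is firmly nonexpansive, and $F(J)=\mathrm{EP}(F)$.*

**Lemma 2.2** (see [15]). *Let $G:H\to H$ be nonexpansive with $F(G)\neq\emptyset$. The solution $z$ of $(1+\varepsilon)z=\varepsilon u+Gz$ tends in norm to $P_{F(G)}u$ as $\varepsilon\downarrow0$.*

**Lemma 2.3** (see [16]). *Let $\{x_n\}$ and $\{z_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n$, where $\gamma_n\in[0,1]$ and $0<\liminf\gamma_n\le\limsup\gamma_n<1$. If $\limsup(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|z_n-x_n\|\to0$.*

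**Lemma 2.4** (see [5]). *If $M$ is a Markov operator and $0\le f\in L^1$, then $n^{-1}\sum_{m<n}M^mf$ converges a.e. to a function $f^*$ with $\int f^*\le\int f$.*

Write $S_i=kI+(1-k)T_i$. Our pointwise hypotheses are the following.

- (D1) $|Jx-Jy|\le|x-y|$ for all $x,y\in H$.
- (D2) There are Markov operators $M_i$ such that $|S_ix-S_iy|^2\le M_i|x-y|^2$ for all $x,y\in K$.

Integrating (D2) shows that $T_i$ is a $k$-strict pseudocontraction. Admissible $S_i$ include conditional expectations and mappings $x\mapsto\varphi(\omega,x(\tau\omega))$, where $\tau$ preserves $\mu$ and $\varphi(\omega,\cdot)$ is nonexpansive. Compositions and convex combinations of these are also admissible.

Condition (D1) holds for scenario-wise problems, in which $K=\{x:x(\omega)\in K_\omega\}$ and $F(x,y)=\int F_\omega(x(\omega),y(\omega))\,d\mu$, with each $F_\omega$ satisfying (A1) and (A2). To see this, exchange $Jx$ and $Jy$ on an arbitrary measurable set, use the results as test points in Lemma 2.1, and add the two inequalities.

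Under (C1)–(C3) there is $\delta\in(0,1/2)$ with $\delta\le\lambda_n\le1-\delta$ for all $n$. Set
$$M=\sum_i\eta_iM_i,\qquad Q_n=(1-\lambda_n)I+\lambda_nM,\qquad P_n=(1-\lambda_n)I+\lambda_n\sum_i\eta_i^{(n)}M_i .$$

**Proposition 2.5.** *Assume (C1)–(C4), $2\le p<\infty$ and (1.3). There is a constant $C$ such that, whenever nonnegative functions $g,a_n\in L^p$ satisfy*
$$a_{n+1}\le\beta_ng+(1-\beta_n)\Big[(1-\lambda_n)a_n+\lambda_n\sum_i\eta_i^{(n)}(M_ia_n^p)^{1/p}\Big],\tag{2.1}$$
*we have $\|\limsup a_n\|_p\le C\|g\|_p$.*

*Proof.* Let $p'=p/(p-1)$. By Hölder's inequality, the bracket in (2.1) is at most $Z_n(Q_na_n^p)^{1/p}$, where
$$Z_n=\Big(1-\lambda_n+\lambda_n\sum_i\eta_i\big(\eta_i^{(n)}/\eta_i\big)^{p'}\Big)^{1/p'}=1+\frac{1+o(1)}{2(p-1)}\lambda_n\chi_n^2 .$$
The last equality is Taylor's formula, whose linear term vanishes.

Choose $c>\kappa$ and $\varepsilon>0$ with $c/p+2\varepsilon<1-\Lambda/(2(p-1))$. For large $n$ we have $(1-\beta_n)Z_n\le(1-\varepsilon\beta_n)(1-c\beta_n)^{1/p}$. Convexity of the $p$th power, with weights $\varepsilon\beta_n$ and $1-\varepsilon\beta_n$, then gives
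$$a_{n+1}^p\le(1-c\beta_n)Q_na_n^p+\beta_n\varepsilon^{1-p}g^p.\tag{2.2}$$

For $0\le f\in L^1$ and $t>0$, define
$$\Phi_tf=\sum_{m\ge0}\frac{t}{(1+tm)^2}M^mf .$$
The coefficients decrease in $m$, are at most $t$, and have sum tending to $1$ as $t\downarrow0$. Summation by parts and Lemma 2.4 show that $\Phi_tf\to f^*$ a.e. Moreover,
$$M\Phi_tf\le(1+t)^2\Phi_tf-tf,\qquad \Phi_{t'}f\ge\min(t/t',t'/t)\,\Phi_tf.\tag{2.3}$$
The first inequality follows from $1+tm\le(1+t)(1+t(m-1))$ for $m\ge1$. The second holds because the logarithm of each coefficient is a $1$-Lipschitz function of $\log t$.

Choose $c'$ and $\vartheta>0$ with $\kappa+2\vartheta<c'<c$. Put $t_n=\vartheta\beta_n$ and $W_n=2(\delta\vartheta)^{-1}\Phi_{t_n}$. By (2.3),
$$Q_nW_nf\le(1+t_n)^2W_nf-2\beta_nf,\qquad W_{n+1}f\ge\big(1-(\kappa+o(1))\beta_n\big)W_nf.$$
Hence there is $n_0$, independent of $f$, such that for $n\ge n_0$ we have $c\beta_n\le1/2$, (2.2) holds, and
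$$(1-c'\beta_n)Q_nW_nf+\beta_nf\le W_{n+1}f.$$
Since $\Phi_tf\ge tf$, some multiple $f_0$ of $a_{n_0}^p$ satisfies $a_{n_0}^p\le W_{n_0}f_0$. By induction,
$$a_n^p\le \varepsilon^{1-p}W_n(g^p)+\Big(\prod_{j=n_0}^{n-1}\frac{1-c\beta_j}{1-c'\beta_j}\Big)W_nf_0 .$$
The product tends to zero by (C2). Therefore $\limsup a_n^p\le2(\delta\vartheta)^{-1}\varepsilon^{1-p}(g^p)^*$, and integration finishes the proof. □

We now prepare the counterexamples. By a *linear model* we mean the case $E=\mathbb R$, $K=H$, $F=0$ and $S_ix=M_ix=x\circ\tau_i$, where the $\tau_i$ are invertible measure-preserving transformations. Conditions (D1) and (D2) hold, and for $k=0$ the $T_i$ are isometries. The scheme becomes
$$x_{n+1}=\beta_nu+(1-\beta_n)P_nx_n,\tag{2.4}$$
and $q$ is the conditional expectation of $u$ with respect to the sets invariant under all the $\tau_i$. The following data may be prescribed freely.

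- (S) An integer $N\ge2$, a number $k\in[0,1)$, a positive probability vector $\eta$, and sequences $\alpha_n,\bar\beta_n,\gamma_n$ satisfying (C1)–(C3), with $\gamma_n\to\gamma$ and $1/\bar\beta_{n+1}-1/\bar\beta_n\to0$.

Put $\lambda=(1-\gamma)(1-\alpha)/(1-k)$, and fix $\xi\in\mathbb R^N$ with $\sum\eta_i\xi_i=0$ and $\sum\eta_i\xi_i^2=1$.

A *design* consists of:

- a torus $X=(\mathbb R/L\mathbb Z)\times(\mathbb R/L\mathbb Z)^d$ with Haar probability measure $\nu$;
- a positive $L$-periodic Lipschitz function $\rho$ with $\rho(0)=1$;
- $L$-periodic step functions $v:\mathbb R\to\mathbb R^d$ and $h_1,\dots,h_B:\mathbb R\to\mathbb R$;
- a function $f(t,y)=f_1(t)f_2(y)$ on $X$, where $f_1\ge0$ is a step function and $f_2\ge0$ is continuous.

The coordinate $t$ serves as a clock, and the weights will push $y$ with drift $h_jv$. For $0\le t\le s<L$, let $Y_j(t,y;s)$ be a Gaussian vector with mean $y+\int_t^sh_jv$ and covariance $\int_t^svv^{\mathsf T}$. Define
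$$\Psi(t,y)=\max_{j\le B}\int_t^L\exp\Big(-\int_t^s\frac1\rho\Big)\,\mathbb E f\big(s,Y_j(t,y;s)\big)\,\frac{ds}{\rho(s)}.$$

To *place the design at an index $m$*, put $w=\lceil L/\bar\beta_m\rceil$, $\Delta=L/w$ and $b=\Delta/\lambda$, and let
$$\tau_i(t,y)=\big(t+b,\;y+\sqrt b\,\xi_iv(t)\big).$$
These maps are invertible and preserve $\nu$. For $1\le j\le B$, $0\le l<w$ and $n=m+jw-1-l$, set
$$\beta_n=\bar\beta_n/\rho(l\Delta),\qquad \eta_i^{(n)}=\eta_i\big(1+\sqrt b\,\xi_ih_j(l\Delta)\big).\tag{2.5}$$
At all other indices use $\bar\beta_n$ and $\eta$. Run (2.4) on $X$ with anchor $f$, starting from $x_m=0$, and let $x^*=\max_{m<n\le m+Bw}x_n$.

**Proposition 2.6.** *Fix data (S) and a design. As $m\to\infty$, the following hold, with $n$ ranging uniformly over $m-1\le n<m+Bw$.*

1. *$\beta_n\to0$, $\eta^{(n)}\to\eta$, and the sum in (1.1) tends to $0$.*
2. *$\lambda_n\chi_n^2/\beta_n\le\max_j\sup\rho h_j^2+o(1)$ and $|1/\beta_{n+1}-1/\beta_n|\le\operatorname{Lip}\rho+o(1)$.*
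3. *$\liminf\nu\{x^*>A\}\ge\nu\{\Psi>A\}$ for every $A>0$.*

*Proof.* By (S), $|1/\bar\beta_n-1/\bar\beta_m|=o(w)$ in this range. Hence $\bar\beta_n/\Delta\to1$, $\beta_n\to0$ and $\lambda_n\to\lambda$. The weights change a bounded number of times, each time by $O(\sqrt b)$. This proves (1).

In (2.5) we have $\chi_n^2=bh_j(l\Delta)^2$. The values of $\bar\beta_n/\beta_n$ at consecutive indices differ by at most $\Delta\operatorname{Lip}\rho$. This remains true at the ends of the windows, because $\rho(0)=\rho(L)=1$. These two facts give (2).

For (3), fix $(t,y)$ and $j$, and write $n(l)=m+jw-1-l$ and $l_0=\lfloor t/\Delta\rfloor$. Consider a Markov chain $(C_l,Y_l)_{l\ge l_0}$ starting at $(t,y)$, lifted to $\mathbb R^{1+d}$. At step $l$ it moves by $\tau_i$ with probability $\lambda_{n(l)}\eta_i^{(n(l))}$, and otherwise it stays put. Expanding (2.4) backwards and dropping a nonnegative remainder gives
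$$x^*(t,y)\ge x_{n(l_0)+1}(t,y)\ge\sum_{l=l_0}^{w-1}\beta_{n(l)}\prod_{l'=l_0}^{l-1}(1-\beta_{n(l')})\;\mathbb Ef(C_l,Y_l).\tag{2.6}$$

The increments of $C_l$ are independent, lie in $\{0,b\}$, and have mean $\Delta(1+o(1))$. Therefore $\max_l\mathbb E|C_l-l\Delta|\to0$. Also $Y_{l+1}-Y_l=\zeta_lv(C_l)$, where $\zeta_l$ is independent of the past and
$$|\zeta_l|=O(\sqrt b),\qquad \mathbb E\zeta_l=\Delta\big(h_j(l\Delta)+o(1)\big),\qquad \mathbb E\zeta_l^2=\Delta(1+o(1)).$$
Put $e_l=v(C_l)-v(l\Delta)$. Since $v$ is bounded and has finitely many jumps per period, $\Delta\sum_l\mathbb E|e_l|^2\to0$. Split a partial sum of $\sum\zeta_le_l$ into the martingale $\sum(\zeta_l-\mathbb E\zeta_l)e_l$ and the drift $\sum(\mathbb E\zeta_l)e_l$. Each has second moment $O(\Delta\sum_l\mathbb E|e_l|^2)$. We may thus replace $v(C_l)$ by $v(l\Delta)$.

For each $s\in(t,L)$, Lindeberg's theorem now shows that $(C_l,Y_l)$, at $l=\lfloor s/\Delta\rfloor$, converges in law to $(s,Y_j(t,y;s))$. At the same index, $\beta_{n(l)}/\Delta\to1/\rho(s)$, and the product in (2.6) tends to $\exp(-\int_t^s1/\rho)$. Since $f_1$ is continuous at almost every $s$, Fatou's lemma gives $\liminf x^*(t,y)\ge\Psi(t,y)$. A second application of Fatou's lemma gives (3). □

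The next construction is responsible for the exact constant.

**Proposition 2.7.** *Let $2\le p<\infty$, $\Lambda_1>0$ and $\kappa_1\ge0$ satisfy $\Lambda_1/(2(p-1))+\kappa_1/p>1$. For every $D>0$ there is a design with $\rho h_j^2\le\Lambda_1$ for all $j$, $\operatorname{Lip}\rho\le\kappa_1$, and*
$$\nu\{\Psi>1\}\ge D\|f\|_p^p>0.$$

*Proof.* We choose a small $\sigma>0$, then a large $d$, then a large $L$. Let
$$t_j=\int_0^{j\sigma}e^{-\kappa_1s}\,ds,\qquad I_j=[t_j,t_{j+1}).$$
Put $\rho(t)=1-\kappa_1t$ on $[0,t_{d+2}]$. Continue it by reflection about $t_{d+2}$, and then by the constant $1$ up to $L$. For $0\le j\le d+1$,
$$\rho(t_j)=e^{-\kappa_1j\sigma},\qquad |I_j|=t_1e^{-\kappa_1j\sigma},\qquad\int_{I_j}\frac1\rho=\sigma.$$

Define $a>0$ by $(p-1)^2a^2=\Lambda_1t_1$. On $I_j$, $1\le j\le d$, let $v$ be $|I_j|^{-1/2}$ times the $j$th unit vector. Take all $2^d$ functions $h$ that equal $\pm(p-1)a|I_j|^{-1/2}$ on each of these intervals. Elsewhere in $[0,L)$ let $v$ and $h$ vanish. Then $\rho h^2\le\Lambda_1$. Finally, set
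$$f(t,y)=\mathbf 1_{I_{d+1}}(t)\exp\Big(-a\sum_{j=1}^d\operatorname{dist}(y_j,L\mathbb Z)\Big).$$

While the clock crosses $I_j$, the coordinate $y_j$ receives a shift $\pm(p-1)a$ and an independent standard normal increment $Z$. Given $t\in I_0$ and $y\in[-L/2,L/2]^d$, choose the signs so that every shift points towards $0$. Then
$$\Psi(t,y)\ge(1-e^{-\sigma})e^{-(d+1)\sigma}\prod_{j=1}^d\mathbb E\exp\big(-a\big||y_j|-(p-1)a+Z\big|\big).\tag{2.7}$$
We use $|z|=z+2z^-$, the identity $\mathbb E[e^{-aZ}\varphi(Z)]=e^{a^2/2}\mathbb E\varphi(Z-a)$, and Jensen's inequality. For $s\ge0$ they give
$$\mathbb Ee^{-a|s-(p-1)a+Z|}=e^{-as+(p-\frac12)a^2}\,\mathbb Ee^{-2a(s-pa+Z)^-}\ge e^{-as+\psi(s)},\tag{2.8}$$
where $\psi(s)=(p-\frac12)a^2-2a\,\mathbb E(s-pa+Z)^-$.

Let $\bar\psi$ be the mean of $\psi$ under the density $pae^{-pas}$ on $[0,\infty)$. This density is at most $pa$. Hence, as $\sigma\to0$,
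$$\bar\psi\ge\big(p-\tfrac12\big)a^2-pa^2\,\mathbb E\big[((pa-Z)^+)^2\big]=\Big(\frac{p-1}2+o(1)\Big)a^2=\Big(\frac{\Lambda_1}{2(p-1)}+o(1)\Big)\sigma.$$
We can therefore fix $\sigma$ so that
$$4\varepsilon:=\bar\psi+\kappa_1\sigma/p-\sigma>0.$$

Give $\mathbb R^d$ the probability density $c_d^{-1}e^{-pa|y|_1}$, where $|y|_1=\sum|y_j|$ and $c_d=(2/(pa))^d$. By the law of large numbers, for large $d$ the bounded set
$$\mathcal Y=\Big\{y:\ \big|a|y|_1-d/p\big|\le\varepsilon d,\quad \sum_j\psi(|y_j|)\ge d(\bar\psi-\varepsilon)\Big\}$$
has probability at least $1/2$. Its volume is thus at least $\frac12c_de^{d-p\varepsilon d}$. Choose $L>2t_{d+2}$ with $\mathcal Y\subset(-L/2,L/2)^d$. By (2.7) and (2.8), on $I_0\times\mathcal Y$ we have
$$\Psi\ge A:=(1-e^{-\sigma})e^{-\sigma}\exp\big(d(\bar\psi-\sigma-1/p-2\varepsilon)\big).$$
Since $\|f\|_p^p\le L^{-d-1}|I_{d+1}|c_d$, it follows that
$$\frac{A^p\,\nu\{\Psi\ge A\}}{\|f\|_p^p}\ge c\exp\big(pd(\bar\psi-\sigma+\kappa_1\sigma/p-3\varepsilon)\big)=ce^{p\varepsilon d},$$
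with $c>0$ independent of $d$ and $L$. Take $d$ so large that this exceeds $2^pD$, and replace $f$ by $2f/A$. □

## 3. Main Results

**Theorem 3.1.** *Let $H=L^2(\Omega;E)$. Assume (A1)–(A4), (C1)–(C4), (D1), (D2) and $\mathcal F\neq\emptyset$. For any $u,x_0\in H$, the sequence (1.2) converges in norm to $q=P_{\mathcal F}u$. It also converges to $q$ almost everywhere in each of the following cases:*

*(a) $u-q$ and $x_0-q$ belong to $L^p(\Omega;E)$, where $2\le p<\infty$, and (1.3) holds;*

*(b) $u-q$ and $x_0-q$ are bounded, and $\Lambda,\kappa<\infty$.*

*Proof.* Case (b) follows from (a) with large $p$. After a translation we may assume $q=0$. Put $\theta_n=(1-\alpha_n)/(1-k)$, which tends to some $\theta\in(0,1]$, and define
$$G_n=\Big((1-\theta_n)I+\theta_n\sum_i\eta_i^{(n)}S_i\Big)J,\qquad G=\Big((1-\theta)I+\theta\sum_i\eta_iS_i\Big)J.$$
The scheme reads $x_{n+1}=\beta_nu+(1-\beta_n)U_nx_n$, where $(1-\beta_n)U_n=\gamma_nI+(1-\beta_n-\gamma_n)G_n$. The mapping $U_n$ is a convex combination of $I$, $J$ and the $S_iJ$, in which $S_iJ$ has weight $\lambda_n\eta_i^{(n)}$. Therefore
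$$\begin{aligned}|U_nx-U_ny|&\le(1-\lambda_n)|x-y|+\lambda_n\sum_i\eta_i^{(n)}(M_i|x-y|^2)^{1/2},\\ |U_nx-U_ny|^2&\le P_n|x-y|^2.\end{aligned}\tag{3.1}$$

We have $F(G)=\mathcal F$. Indeed, $Gx=x$ implies $\|x\|\le\|Jx\|$, so $Jx=x$ by firm nonexpansiveness. Then $x=\sum\eta_iS_ix$ with $\|S_ix\|\le\|x\|$, and strict convexity gives $S_ix=x$ for all $i$.

We first treat the truncated anchor $u'=u\mathbf 1_{\{|u|\le R\}}$. Let $x_n'$ be the corresponding iterates with $x_0'=0$, and let $q'=P_{\mathcal F}u'$. Fix $\varepsilon>0$, and let $z$ solve $Gz=z-\varepsilon(u'-z)$. The mappings $J$ and $S_iJ$ fix $0$ and do not increase $L^\infty$ distances. Hence $|x_n'|\le R$ and $|z|\le R$, and Lemma 2.2 gives $|q'|\le R$. Below, $o(1)$ refers to the $L^\infty$ norm.

We have $x_{n+1}'=\gamma_nx_n'+(1-\gamma_n)(Gx_n'+o(1))$. Lemma 2.3, applied in $L^\infty(\Omega;E)$, yields
$$Gx_n'-x_n'=o(1),\qquad x_{n+1}'-x_n'=o(1).$$
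Put $D_n=|x_n'-z|^2$. Then $|Gx_n'-Gz|^2\le(1-\theta)D_n+\theta MD_n$, while $Gx_n'-Gz=x_n'-z+\varepsilon(u'-z)+o(1)$. Consequently,
$$2\varepsilon\,(u'-z)\cdot(x_n'-z)\le\theta(M-I)D_n+o(1).$$
Replacing $z$ by $q'$ changes the inner product by at most $4R|z-q'|$. For $V_n=|x_n'-q'|^2$, we obtain from (3.1)
$$\begin{aligned}V_{n+1}&\le(1-\beta_n)P_nV_n+2\beta_n(u'-q')\cdot(x_{n+1}'-q')\\&\le(1-\beta_n)P_nV_n+\beta_n\Big(8R|z-q'|+\frac\theta\varepsilon(M-I)D_n+e_n\Big),\end{aligned}$$
with constants $e_n\to0$. Thus $V_n\le a_n+b_n$, where $a_0=V_0$, $b_0=0$ and
$$\begin{aligned}a_{n+1}&=(1-\beta_n)P_na_n+8R\beta_n|z-q'|,\\ b_{n+1}&=(1-\beta_n)P_nb_n+\beta_n\Big(\frac\theta\varepsilon(M-I)D_n+e_n\Big).\end{aligned}$$

Next we show that $\|b_n\|_\infty\to0$. In the operator norm of $L^\infty$,
$$\Big\|\Big(\frac{I+M}2\Big)^l(M-I)\Big\|\le2^{1-l}\binom l{\lfloor l/2\rfloor}\longrightarrow0\qquad(l\to\infty).$$
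Each $Q_j$ equals $2\delta\frac{I+M}2+(1-2\delta)Q_j'$, where $Q_j'$ is a convex combination of $I$ and $M$. On expanding a product of $m$ such commuting factors, the number of factors $\frac{I+M}{2}$ has the binomial distribution with parameters $m$ and $2\delta$. Hence $\|Q_{j+m}\cdots Q_{j+1}(M-I)\|\le c_m$ for all $j$, where $c_m\to0$. Since $\|P_j-Q_j\|\to0$,
$$\limsup_{j\to\infty}\|P_{j+m}\cdots P_{j+1}(M-I)\|\le c_m.$$
Now
$$b_n=\sum_{j<n}\beta_j\prod_{l=j+1}^{n-1}(1-\beta_l)\;P_{n-1}\cdots P_{j+1}\Big(\frac\theta\varepsilon(M-I)D_j+e_j\Big).$$
The scalar coefficients have sum at most $1$. For fixed $j_0$ and $m$, those with $j\le j_0$ or $j\ge n-m$ have sum tending to zero, by (C2). It follows that $\limsup\|b_n\|_\infty\le4R^2c_m/\varepsilon$ for every $m$, as required.

Integrating the recursion for $a_n$ gives $\limsup\int V_n\le8R\|z-q'\|_1$. Under (1.3), Jensen's inequality shows that $a_n$ satisfies (2.1), and so also
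$$\|\limsup V_n\|_p\le8RC\|z-q'\|_p.$$
As $\varepsilon\downarrow0$, both bounds tend to zero, by Lemma 2.2 and $|z-q'|\le2R$. Thus $x_n'\to q'$ in norm, and also a.e. when (1.3) holds.

Finally we remove the truncation. We have $\|q'\|_2\le\|u-u'\|_2$ and $\limsup\|x_n-x_n'\|_2\le\|u-u'\|_2$. Letting $R\to\infty$ proves norm convergence. In case (a), by (3.1) and Jensen's inequality, the functions $|x_n-x_n'|$ lie in $L^p$ and satisfy (2.1) with $g=|u-u'|$. Hence
$$\big\|\limsup|x_n|\big\|_2\le(1+C)\|u-u'\|_p,$$
and the right side tends to zero as $R\to\infty$. □

The region (1.3) cannot be enlarged, even by one boundary point.

**Theorem 3.2.** *Fix data (S) and $2\le p<\infty$. Let $\Lambda_0,\kappa_0\in[0,\infty)$ satisfy*
$$\frac{\Lambda_0}{2(p-1)}+\frac{\kappa_0}p\ge1.$$
*There exist a linear model, an anchor $0\le u\in L^p$, and parameters $\beta_n,\eta^{(n)}$ satisfying (C2)–(C4), (1.1), $\Lambda\le\Lambda_0$ and $\kappa\le\kappa_0$, such that the iterates with $x_0=u$ converge in norm to $q\in L^p$, while*
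$$\limsup_{n\to\infty}x_n=+\infty\quad\text{almost everywhere}.$$
*If $\kappa_0=0$, one can take $\beta_n=\bar\beta_n$ for all $n$.*

*Proof.* For each integer $l\ge1$, apply Proposition 2.7 with $\Lambda_1=\Lambda_0+1/l$, $\kappa_1=\kappa_0$ and $D=2^ll^p$, and multiply $f$ by $l$. This gives a design with
$$\pi_l:=\nu\{\Psi>l\}\ge2^l\|f\|_p^p>0.$$
List these designs in order, repeating the $l$th one $\lceil1/\pi_l\rceil\le2/\pi_l$ times. Denote the torus, function and level of the $j$th entry by $X_j$, $f^{(j)}$ and $l(j)$. Then
$$\sum_j\|f^{(j)}\|_p^p\le2,\qquad\sum_j\pi_{l(j)}=\infty,\qquad l(j)\to\infty.$$

Place the entries on successive disjoint index intervals, separated by gaps over which the sum of $\bar\beta_n$ is at least $1$. Outside the intervals use $\bar\beta_n$ and $\eta$. By Proposition 2.6, the $j$th interval can be placed so late that:

- the weights on it are positive, and $\beta_n<\min(2^{-j},1-\gamma_n)$;
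- its contribution to (1.1), and the error terms in Proposition 2.6(2), are at most $2^{-j}$;
- the set $\mathcal E_j=\{x^*>l(j)\}\subset X_j$ has measure at least $\pi_{l(j)}/2$.

The parameters then have all the stated properties. If $\kappa_0=0$, every $\rho$ equals $1$, so $\beta_n=\bar\beta_n$.

Let $\Omega=\prod_jX_j$ with the product measure. Let $\tau_i$ act on each factor by the transformation of that placement, and put $u(\omega)=\sup_jf^{(j)}(\omega_j)$. Then $\|u\|_p^p\le2$, and the conditional expectation $q$ also lies in $L^p$. Norm convergence follows from Theorem 3.1.

The recursion (2.4) preserves order, its iterates are nonnegative, and $u\ge f^{(j)}$. On the $j$th interval, $x_n(\omega)$ therefore dominates the iterates of the $j$th design at $\omega_j$. In particular, $\omega_j\in\mathcal E_j$ forces one of these $x_n(\omega)$ to exceed $l(j)$. The events $\{\omega_j\in\mathcal E_j\}$ are independent, and their probabilities have infinite sum. By the second Borel–Cantelli lemma, almost every $\omega$ belongs to infinitely many of them. □

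In Theorem 3.1(b), neither bound can be replaced by a sequence tending to infinity, however slowly.

**Theorem 3.3.** *Fix data (S) and a sequence $R_n\to\infty$. For each of the following requirements, there exist parameters meeting it and satisfying (C2)–(C4) and (1.1), a linear model, and $0\le u=x_0\le1$, such that $\{x_n\}$ diverges almost everywhere:*

*(a) $\beta_n=\bar\beta_n$, and $\lambda_n\chi_n^2\le R_n\beta_n$ for large $n$;*

*(b) $\eta^{(n)}=\eta$, and $|1/\beta_{n+1}-1/\beta_n|\le R_n$ for large $n$.*

*Proof.* For each $\varepsilon\in(0,1)$ we find a design with $d=1$ and
$$0\le f\le1,\qquad\nu\{f\neq0\}<\varepsilon,\qquad\nu\{\Psi>1-\varepsilon\}>1-\varepsilon.\tag{3.2}$$

For (a), take a large integer $L$, and let $\rho=1$, $v=1/L$ and $f_1=1$. Let $0\le f_2\le1$ equal $1$ on $[-2,2]$ and vanish outside $[-3,3]$, modulo $L$. Use the functions
$$h=-iL^2\,\mathbf 1_{[l/L,(l+1)/L)},\qquad 0\le i<L,\quad0\le l<L^2.$$
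Given $t\le L-\sqrt L$ and $y\in[0,L)$, choose $i=\lfloor y\rfloor$ and $l=\lfloor tL\rfloor+1$. From time $t+2/L$ onwards, the Gaussian variable has mean in $[0,1)$ and variance at most $1/L$. By Chebyshev's inequality,
$$\Psi(t,y)\ge(1-1/L)\big(e^{-2/L}-e^{-\sqrt L}\big).$$
This gives (3.2) for large $L$.

For (b), take $L=1$, $v=0$, $h=0$ and $f=\mathbf 1_{[1-\varepsilon/2,1)}(t)$. Choose $\rho$ so that $\int_0^{1-\varepsilon/2}1/\rho$ is sufficiently small and $\int_{1-\varepsilon/2}^11/\rho$ is sufficiently large. Then $\Psi>1-\varepsilon$ for $t\le1-\varepsilon/2$.

In either case, take these designs for $\varepsilon=2^{-j}$ and assemble them as in Theorem 3.2, without repetitions. Place the $j$th so late that $\nu\{x^*>1-2^{-j}\}>1-2^{-j}$ and that $R_n$ exceeds the finite bounds of Proposition 2.6(2) on its interval. Let $u=\sup_j(1-2^{-j})f^{(j)}$.

The first Borel–Cantelli lemma gives $\limsup x_n\ge1$ a.e. It also shows that almost surely only finitely many $f^{(j)}$ are nonzero. Hence $u<1$ a.e., and so $q<1$ a.e. A subsequence of $\{x_n\}$ converges to $q$ a.e. by Theorem 3.1, so the whole sequence diverges a.e. □

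For two mappings and power anchor parameters, the threshold takes the following form.

**Theorem 3.4.** *Let $N=2$, $0<s<1$, $\beta_n=(n+2)^{-s}$ and $c\ge0$. Assume (C1), (C3) and $\gamma_n\to\gamma$. Then (1.2) converges almost everywhere for all problems satisfying (A1)–(A4), (D1), (D2) and $\mathcal F\ne\emptyset$, all $u,x_0\in H$, and all weights with*
$$\limsup_{n\to\infty}n^{s/2}\big|\eta_1^{(n)}-\tfrac12\big|\le c,$$
*if and only if*
$$c^2<\frac{1-k}{2(1-\gamma)(1-\alpha)}.$$

*Proof.* Here $\kappa=0$ and $\chi_n^2=4(\eta_1^{(n)}-\frac12)^2$, so the condition on the weights is $\Lambda\le4\lambda c^2$. If $4\lambda c^2<2$, apply Theorem 3.1 with $p=2$. Otherwise apply Theorem 3.2 with $p=2$, $\Lambda_0=2$ and $\kappa_0=0$. □

*Remark 3.5.* Theorems 3.1 and 3.2 determine exactly which bounds on $(\Lambda,\kappa)$ guarantee convergence. They do not say that every individual parameter sequence outside (1.3) fails. When $\kappa_0>0$, the sequence $\beta_n$ is part of the counterexample. For the particular choice $\beta_n=1/(n+2)$ and $p=2$, we prove that $\Lambda<1$ suffices, but we do not claim that it is necessary.
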